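\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\ba}{\mathbf a}
\newcommand{\bs}{\mathbf s}
\newcommand{\bz}{\mathbf z}
\newcommand{\bU}{\mathbf U}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title[Optimal bandwidth selection for copulas]{Optimal bandwidth selection for the transformation kernel estimator of an arbitrary copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a rank-based criterion for choosing the bandwidth of the transformation kernel estimator of a copula. Up to an additive term free of the bandwidth, it estimates the weighted mean integrated squared error, with an error bound that holds uniformly in bandwidth for every copula. We deduce an analogue of Stone's theorem: the selected bandwidth asymptotically achieves the largest possible reduction of this error relative to the empirical copula. The copula need not be smooth or have a density. Only complete dependence on the weighted region is excluded. The integrated form of Sarda's criterion achieves a vanishing fraction of the same reduction.
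\end{abstract}

\maketitle

\section{Introduction}
Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector with continuous margins $F_1,F_2$ and copula $C$. Put $\bU_i=(U_i,V_i)=(F_1(X_i),F_2(Y_i))$. Let $\hat\bU_i=(\hat U_i,\hat V_i)$ be the vector of ranks divided by $n+1$, and let the empirical copula $C_n$ be the empirical distribution function of the $\hat\bU_i$. Omelka, Gijbels and Veraverbeke \cite{OGV} (2009) proposed the estimator
\begin{equation}\label{est}
\hat C_h(u,v)=\frac1n\sum_{i=1}^nK\Big(\frac{\phi^{-1}(u)-\phi^{-1}(\hat U_i)}h\Big)K\Big(\frac{\phi^{-1}(v)-\phi^{-1}(\hat V_i)}h\Big).
\end{equation}
We measure errors in the norm $\|g\|^2=\iint g^2W\,du\,dv$, with inner product $\langle\cdot,\cdot\rangle$, and we assume:
\begin{itemize}
\item[(K)] $k=K'$ is a symmetric $C^\infty$ probability density supported in $[-1,1]$;
\item[(T)] $\phi$ is a $C^\infty$ distribution function with a bounded, positive derivative;
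\item[(W)] $W(u,v)=w(u)w(v)$, where $\sqrt w$ is $C^\infty$ with compact support in $(0,1)$.
\end{itemize}
These conditions concern only objects chosen by the statistician. Set
$$M_n(h)=\E\|\hat C_h-C\|^2,\qquad M_n(0)=\E\|C_n-C\|^2,\qquad G_n(h)=M_n(0)-M_n(h).$$
Smoothing can lower $M_n$ only at second order. A bandwidth should therefore be judged by its \emph{gain} $G_n(h)$, and not by the ratio $M_n(h)/\min M_n$.

The choice of $h$ was left open in \cite{OGV}, where a normal reference bandwidth was found too large and was halved. Seck, Ba and Lo \cite{SBL} (2016) studied the consistency of \eqref{est} uniformly in $h$, in order to allow data-driven bandwidths, and suggested the criterion of Sarda \cite{Sa} (1993). Consistency does not tell whether a selected bandwidth gains anything.

For a smooth univariate distribution function, Altman and L\'eger \cite{AL} (1995) identified the defect of Sarda's criterion, and Bowman, Hall and Prvan \cite{BHP} (1998) gave an asymptotically optimal cross-validation rule. A multivariate version, for raw observations, is used in \cite{CGHH}. For smooth copulas, Chen and Huang \cite{CH} (2007) and Janssen, Swanepoel and Veraverbeke \cite{JSV} (2012) expanded the bias and variance of related estimators. The factor $C_u(1-C_u)$ below already appears in those expansions. In density estimation, Stone \cite{St} (1984) proved that cross-validation is optimal for every bounded density, without smoothness. We know of no earlier optimality theorem for a bandwidth selector for \eqref{est}, even for smooth copulas.

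Our aim is a theorem of Stone's type for the gain. The ranks have two effects that a criterion must account for. They change the variance, and they shift the argument of the estimator by a random amount of order $n^{-1/2}$. The second effect is negligible for smooth copulas and can dominate for rough ones.

Section 2 contains the criterion, the two theorems and their proofs. Section 3 describes the selected bandwidth and treats Sarda's criterion. Section 4 gives examples. The auxiliary propositions are proved in the Appendix.

\section{Main results}
Write $t=n^{-1/2}$, $\bu=(u,v)$, $\sigma(u)=\sqrt{u(1-u)}$ and $\dot\phi=\phi'\circ\phi^{-1}$. Let $\Phi_\rho$ be the standard bivariate normal distribution function with correlation $\rho$. Put
$$\rho(\bu)=\frac{C(\bu)-uv}{\sigma(u)\sigma(v)},$$
and let $\hat\rho$ be the same expression with $C_n$ in place of $C$, truncated to $[-1,1]$. Define
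$$\tilde C_n(\bu)=\frac1n\sum_{i=1}^n\Phi_{\hat\rho(\bu)}\Big(\frac{u-\hat U_i}{t\sigma(u)},\frac{v-\hat V_i}{t\sigma(v)}\Big).$$
This is a Gaussian relative of the empirical beta copula \cite{SST} and of its data-adaptive versions \cite{KY}. For a Lipschitz function $D$ with partial derivatives $D_u,D_v$, set
$$\cV(D,m)=\iint\big[m(u)D_u(1-D_u)+m(v)D_v(1-D_v)\big]W\,du\,dv,\qquad\kappa(D)=\cV(D,\dot\phi).$$
Let $\eta,\eta',\zeta$ be independent, where $\eta,\eta'$ have density $k$ and $\zeta$ is standard normal. Put $\gamma=\frac12\E|\eta-\eta'|$. Our criterion is
\begin{equation}\label{crit}
\widehat M_n(h)=\|\hat C_h-\tilde C_n\|^2-\frac1n\cV(\hat C_{h+t},m_h),\qquad m_h(u)=\E\big|h\dot\phi(u)\eta+t\sigma(u)\zeta\big|.
\end{equation}

The roughness of $C$ enters through the following modulus. Let $r=\sqrt W$, let $\mathcal F$ be the unitary Fourier transform on $\mathbb R^2$, and put
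$$\Omega(\ell)=\ell^2+\Big(\int|\mathcal F(rC)(\omega)|^2\min(1,\ell|\omega|)^4\,d\omega\Big)^{1/2},\qquad\eps(\ell)=\Omega(\ell)+t\sqrt\ell.$$
Both functions increase, while $\Omega(\ell)/\ell^2$ and $\eps(\ell)/\ell^2$ are nonincreasing.

\begin{theorem}\label{t1}
There are positive constants $c_0,\ell_0,n_0$, depending only on $k,\phi,w$, with the following property. For every copula $C$ and $n\ge n_0$ there is a random variable $\xi_n$, not depending on $h$, $k$ or $\phi$, such that for all $\ell\in[n^{-9/20},\ell_0]$,
$$\E\sup_{1/n\le h\le\ell}\big|\widehat M_n(h)-M_n(h)-\xi_n\big|\le c_0\,t\,\ell\,\eps(\ell).$$
\end{theorem}

\begin{theorem}\label{t2}
Let $C$ be any copula with $\kappa(C)>0$. Suppose that $1/n\le a_n=o(n^{-1/2})$, $n^{1/3}b_n\to\infty$ and $n^{1/4}b_n\to0$. Let $\hat h$ minimize $\widehat M_n$ over $[a_n,b_n]$, and let $G_n^*=\max_{[a_n,b_n]}G_n$. Then $G_n^*>0$ for large $n$, and
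$$\frac{G_n(\hat h)}{G_n^*}\longrightarrow1\quad\text{in probability.}$$
\end{theorem}

Every copula is Lipschitz, so $\kappa(C)$ is always defined. It vanishes only if $C_u$ and $C_v$ lie in $\{0,1\}$ almost everywhere on $\{W>0\}$. On the whole square, that property means that each variable is a function of the other.

\begin{remark}\rm
As is usual in bandwidth selection, $G_n(\hat h)$ is the deterministic function $G_n$ evaluated at $\hat h$. We make no second-order claim about $\E\|\hat C_{\hat h}-C\|^2$.
\end{remark}

We now fix notation for the proofs. Distribution functions are extended to $\mathbb R^2$, and $\|\cdot\|_p$ denotes the unweighted $L^p$ norm. Constants in $\lesssim$ and $O$ depend only on $k,\phi,w$, unless we say otherwise. The symbol $\tO$ allows an extra power of $\log n$. Fix an open interval $\cI\supset\operatorname{supp}w$ with closure in $(0,1)$. All scales are at most $2\ell_0$, where $\ell_0$ is small.

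Consider operators
$$g\mapsto\int g(u+\ell s)\,p(u,s)\,ds,\qquad u\in\cI,$$
such that $\int p\,ds=1$, every derivative of $p$ is $O((1+|s|)^{-N})$ for every $N$, and $\int s\,p(u,s)\,ds$ is $O(\ell)$ together with its derivatives. A \emph{smoother of scale $\ell$} is a tensor product of two such operators. The identity $I$ counts as a smoother of scale $0$. We use three other kinds:
\begin{itemize}
\item $S_h$, of scale $h$, replaces $u$ by $\phi(\phi^{-1}(u)+h\eta)$, does the same independently for $v$, and averages. Thus $\hat C_h=S_hC_n$. We put $A_h=I-S_h$.
\item $S_h^{(j)}$ is $S_h$ with $k(s)$ replaced by $k(s)-(sk(s))'$ in coordinate $j$. Thus $h\partial_hS_h=\sum_{j=1}^2(S_h^{(j)}-S_h)$.
\item $J_0$, of scale $t$, is given by $J_0g(\bu)=\E g(u+t\sigma(u)\zeta_1,v+t\sigma(v)\zeta_2)$, with independent standard normal $\zeta_1,\zeta_2$.
\end{itemize}
The operator $J$ is defined like $J_0$, but with correlation $\rho(\bu)$ between $\zeta_1$ and $\zeta_2$. For smoothers $P,Q$, put
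$$\beta(P,Q)=\E\big[\|C_n\|^2-\langle PC_n,QC_n\rangle\big]-\big[\|C\|^2-\langle PC,QC\rangle\big].$$
The next four propositions hold for every copula.

\begin{proposition}\label{p1}
If the scales of $P,Q$ lie in $\{0\}\cup[1/n,\ell]$, then $\beta(P,Q)=O(t^2\ell)$. If also $P,Q\in\{I,S_h,J_0\}$, then
$$\beta(P,Q)=\tfrac12t^2\,\cV(S_\ell C,m_{PQ})+O(t^2\eps(\ell)).$$
Here $m_{PQ}(u)$ is the mean distance between independent points drawn from the one-dimensional kernels of $P$ and $Q$ at $u$.
\end{proposition}

\begin{proposition}\label{p2}
If each of $T_1,T_2$ is a difference of two smoothers with scales in $\{0\}\cup[1/n,\ell]$, then $\operatorname{Var}\langle T_1C_n,T_2C_n\rangle\lesssim t^2\ell^2\eps(\ell)^2$.
\end{proposition}

\begin{proposition}\label{p3}
We have $\|A_hC\|\lesssim\Omega(h)$, $\|C-JC\|\lesssim\eps(t)$ and
$$\E\langle A_hC_n,C\rangle=\langle A_hC,JC\rangle+\tO(t^2\Omega(h)).$$
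\end{proposition}

\begin{proposition}\label{p4}
For $\ell\ge n^{-9/20}$, the supremum over $1/n\le h\le\ell$ of each of
\begin{gather*}
t^2\big|\cV(\hat C_{h+t},m_h)-\cV(S_{h+t}C,m_h)\big|,\\
\big|\langle A_hC_n,\tilde C_n-J_0C_n\rangle-\langle A_hC,JC-J_0C\rangle\big|
\end{gather*}
has expectation $O(t^2\ell^{3/2})$.
\end{proposition}

\begin{proof}(\textbf{Theorem \ref{t1}})
We have $M_n(h)-M_n(0)=\E[\|S_hC_n\|^2-\|C_n\|^2]+2\E\langle A_hC_n,C\rangle$. By Proposition \ref{p3},
\begin{equation}\label{M}
M_n(h)-M_n(0)=\|A_hC\|^2-2\langle A_hC,C-JC\rangle-\beta(S_h,S_h)+\tO(t^2\Omega(h)).
\end{equation}
Put $Y(h)=\|A_hC_n\|^2-2\langle A_hC_n,C_n-J_0C_n\rangle$. Expanding the squares gives
\begin{align*}
\widehat M_n(h)&=\|C_n-\tilde C_n\|^2+Y(h)+2\langle A_hC_n,\tilde C_n-J_0C_n\rangle-t^2\cV(\hat C_{h+t},m_h),\\
\E Y(h)&=\|A_hC\|^2-2\langle A_hC,C-J_0C\rangle-\beta(S_h,S_h)+2\beta(S_h,J_0)-2\beta(I,J_0).
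\end{align*}
Since $m_{S_hJ_0}=m_h+O(h^2)$, Proposition \ref{p1} yields
$$2\beta(S_h,J_0)=t^2\cV(S_{h+t}C,m_h)+O(t^2\eps(h+t)).$$
Take $\xi_n=\|C_n-\tilde C_n\|^2-2\beta(I,J_0)-M_n(0)$. Then $\widehat M_n(h)-M_n(h)-\xi_n$ equals $Y(h)-\E Y(h)$, up to the errors in Proposition \ref{p4} and a term $\tO(t^2\eps(\ell))$. These are all $O(t\ell\eps(\ell))$, because $\ell\ge t^{9/10}$.

Both $Y(h)$ and $hY'(h)$ are sums of terms covered by Proposition \ref{p2}, with scale $h+t$. Integrating $Y'-\E Y'$ from $h$ to $\ell$, we obtain
$$\E\sup_{1/n\le h\le\ell}|Y(h)-\E Y(h)|\lesssim t\ell\eps(\ell)+\int_{1/n}^\ell t(h+t)\eps(h+t)\frac{dh}h\lesssim t\ell\eps(\ell).$$
This completes the proof.
\end{proof}

Since $m_{S_hS_h}=2\gamma h\dot\phi+O(h^2)$, equation \eqref{M} and Proposition \ref{p1} also give an expansion of the gain.

\begin{corollary}\label{c1}
For every copula, uniformly in $1/n\le h\le\ell_0$,
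\begin{equation}\label{G}
G_n(h)=\gamma ht^2\kappa(S_{h+t}C)+2\langle A_hC,C-JC\rangle-\|A_hC\|^2+\tO(t^2\eps(h+t)).
\end{equation}
\end{corollary}

The gradient of $S_\ell C$ is bounded on $\cI^2$ and converges to $\nabla C$ wherever $C$ is differentiable. Hence $\kappa(S_\ell C)\to\kappa(C)$ as $\ell\to0$. Theorem \ref{t2} requires two further lower bounds.

\begin{proposition}\label{p5}
{\rm(i)} There are $c,c'>0$ such that $\|A_hC\|\ge c\,\Omega(h)-c'h^2$ for small $h$.

{\rm(ii)} If $\kappa(C)>0$, there are $\lambda,c>0$, depending on $C$, such that $G_n(\lambda t)\ge c\,\eps(t)^2$ for large $n$.
\end{proposition}

\begin{proof}(\textbf{Theorem \ref{t2}})
Constants may now depend on $C$. Put $R_n=\widehat M_n-M_n-\xi_n$ and $D_n(h)=2G_n^*-G_n(h)$. By Proposition \ref{p5}(ii),
\begin{equation}\label{floor}
D_n(h)\ge G_n^*\gtrsim\eps(t)^2\ge t^3.
\end{equation}
It is enough to prove
\begin{equation}\label{goal}
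\E\sup_{a_n\le h\le b_n}\frac{|R_n(h)|}{D_n(h)}\longrightarrow0.
\end{equation}
Indeed, if $h^*$ maximizes $G_n$, then
$$0\le G_n^*-G_n(\hat h)\le R_n(h^*)-R_n(\hat h)\le o_P(1)\big[2G_n^*+(G_n^*-G_n(\hat h))\big].$$

The ratio $\Omega(\ell)/\ell^2$ is bounded if $rC$ belongs to the Sobolev space $H^2$. Otherwise it tends to infinity as $\ell\to0$. Suppose that $rC\in H^2$, and use the coordinates $\bz=(x,y)=(\phi^{-1}(u),\phi^{-1}(v))$. In these coordinates $S_h$ is a convolution, with kernel $k(\bs)=k(s_1)k(s_2)$ at scale $h$. Put $f(\bz)=C(\bu)$ and $\tilde r(\bz)=r(\bu)\sqrt{\phi'(x)\phi'(y)}$. Then
$$\tilde r\,(S_h-I)f=(S_h-I)(\tilde rf)-\int k(\bs)[\tilde r(\bz+h\bs)-\tilde r(\bz)]f(\bz+h\bs)\,d\bs.$$
Let $\mu_2=\E\eta^2$. After division by $\mu_2h^2/2$, the first term on the right converges in $L^2$ to $\Delta(\tilde rf)$. The integral converges boundedly almost everywhere to $f\Delta\tilde r+2\nabla\tilde r\cdot\nabla f$. Therefore
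\begin{equation}\label{B}
\|A_hC\|^2=(B+o(1))h^4,\qquad B=\frac{\mu_2^2}4\int_{\{\tilde r>0\}}\tilde r^2(\Delta f)^2\,d\bz.
\end{equation}
We distinguish three cases: (1) $rC\notin H^2$; (2) $rC\in H^2$ and $B>0$; (3) $rC\in H^2$ and $B=0$.

\smallskip\noindent\textbf{Cases 1 and 2.}
Here $\|A_hC\|\gtrsim\Omega(h)$ for small $h$, by Proposition \ref{p5}(i) or by \eqref{B}. In \eqref{G}, the inner product term is at most $\frac12\|A_hC\|^2+O(\eps(t)^2)$, and the remainder is $o(\eps(h)^2+\eps(t)^2)$. With \eqref{floor}, this gives
\begin{equation}\label{coer}
\eps(h)^2\lesssim ht^2+D_n(h),\qquad a_n\le h\le b_n.
\end{equation}
Let $\Gamma_n=\Omega(b_n)^2/b_n^4\ge1$, so that $\eps(h)^2\ge\Gamma_nh^4$ for $h\le b_n$. By \eqref{coer}, for a large enough constant $c_1$,
\begin{equation}\label{large}
D_n(h)\gtrsim\Gamma_nh^4\quad\text{whenever}\quad h\ge\bar h:=c_1(t^2/\Gamma_n)^{1/3}.
\end{equation}

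Since $\eps(t^{9/10})\le t^{-1/5}\eps(t)$, Theorem \ref{t1} and \eqref{floor} show that the range $h\le t^{9/10}$ contributes $O(t^{17/10}/\eps(t))=O(t^{1/5})$ to \eqref{goal}. Cover the remaining range by the intervals $[\ell/2,\ell]$ with $\ell=2^{-j}b_n\ge t^{9/10}$. Let $d_\ell$ be the minimum of $D_n$ on such an interval. By Theorem \ref{t1} and \eqref{coer}, the interval contributes at most a constant times
$$\frac{t\ell\eps(\ell)}{d_\ell}\lesssim\frac{t^2\ell^{3/2}}{d_\ell}+\frac{t\ell}{\sqrt{d_\ell}}.$$
Use \eqref{floor} for $\ell\le2\bar h$ and \eqref{large} for $\ell>2\bar h$. The sums are geometric, and their total is at most a constant times
$$\frac{t^3}{\sqrt{\Gamma_n}\,G_n^*}+\frac{\bar h}{\sqrt t}+\sqrt{\bar h}.$$
The last two terms tend to zero because $\bar h\lesssim t^{2/3}$. In Case 1 the first tends to zero because $\Gamma_n\to\infty$ and $G_n^*\gtrsim t^3$. In Case 2, apply \eqref{G} and \eqref{B} with $h$ a small multiple of $t^{2/3}$. This gives $G_n^*\gtrsim t^{8/3}$, so the first term again tends to zero.

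\smallskip\noindent\textbf{Case 3.}
The Lipschitz function $f$ is harmonic on $\{\tilde r>0\}$. Consider a point at distance $d$ from the complement of this set. As $\tilde r$ is smooth and nonnegative, $\tilde r\lesssim d^2$ there. Always $|A_hf|\lesssim h$. If $d>3h$, Taylor's formula and the interior estimates for harmonic functions give $|A_hf|\lesssim h^4/d^3$. Thus $\|A_hC\|\lesssim h^3$, and \eqref{G} gives $G_n^*\ge G_n(b_n)\gtrsim b_nt^2$. By Theorem \ref{t1} and $b_n^2=o(t)$,
$$\E\sup_{[a_n,b_n]}|R_n|\lesssim tb_n\big(b_n^2+t\sqrt{b_n}\big)=o(b_nt^2).$$
So \eqref{goal} holds in all cases.
\end{proof}

\section{Bandwidth choice}
The rule is to minimize \eqref{crit} over, for instance, $[\log n/n,\,n^{-1/4}/\log\log n]$. It needs no reference copula. Since $\xi_n$ does not depend on $k$ or $\phi$, one can also minimize over finitely many pairs $(k,\phi)$. By \eqref{goal}, the selected kernel, transformation and bandwidth then attain the largest gain in the whole family, up to a factor $1+o_P(1)$.

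For smooth copulas the selected bandwidth has an explicit equivalent.

\begin{corollary}\label{c2}
In Theorem \ref{t2}, suppose that $rC\in H^2$ and $B>0$. Put $h_0=(\gamma\kappa(C)/(4Bn))^{1/3}$. Then $G_n^*\sim3\gamma\kappa(C)h_0/(4n)$, and $\hat h/h_0\to1$ in probability.
\end{corollary}

\begin{proof}
By \eqref{G} and \eqref{B}, uniformly on $[a_n,b_n]$,
$$G_n(h)=\gamma\kappa(C)h/n-Bh^4+o(h^4+n^{-4/3}).$$
The main part is strictly concave, with maximum at $h_0$. Apply Theorem \ref{t2}.
\end{proof}

The criterion in \cite{SBL} averages, over the pseudo-observations, the squared difference between a leave-one-out version of $\hat C_h$ and the empirical copula. We examine its integrated form, $\|\hat C_h-C_n\|^2$.

\begin{proposition}\label{p6}
In Theorem \ref{t2}, take $a_n=c\log n/n$ with $c>0$, and let $\hat h_S$ minimize $\|\hat C_h-C_n\|^2$ over $[a_n,b_n]$. Then $G_n(\hat h_S)/G_n^*\to0$ in probability.
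\end{proposition}

\begin{proof}
Constants may depend on $C$. Let $h\in[n^{-4/5},b_n]$. By Proposition \ref{p1},
$$\E\|A_hC_n\|^2=\|A_hC\|^2+(\E|\eta|-\gamma)ht^2\kappa(S_hC)+O(t^2\eps(h)).$$
Since $\E|\eta|>\gamma$, this is $\gtrsim\eps(h)^2$ in Cases 1 and 2, and $\gtrsim ht^2$ in Case 3. As in the proof of Theorem \ref{t1}, the maximal deviation of $\|A_hC_n\|^2$ from its mean over $[\ell/2,\ell]$ has expectation $O(t\ell\eps(\ell))$. Relative to the mean, this is $O(\sqrt\ell+\ell^2/t)$ in every case. The sum over dyadic $\ell\le b_n$ tends to zero.

Hence, with probability tending to one, $\|A_hC_n\|^2\gtrsim n^{-9/5}$ throughout $[n^{-4/5},b_n]$. But $\|A_{a_n}C_n\|^2\lesssim a_n^2$, so $\hat h_S<n^{-4/5}$. For $h<n^{-4/5}$ we have $\|A_hC\|\lesssim h=o(\eps(t))$, and \eqref{G} gives $G_n(h)=o(\eps(t)^2)$. Now use \eqref{floor}.
\end{proof}

\section{Examples}
Nondegenerate Gaussian, Student, Frank and Gumbel copulas, and Clayton copulas with positive parameter, are smooth on the open square. They satisfy $rC\in H^2$ and $\kappa(C)>0$ for every nonzero weight. Theorem \ref{t2} also covers the Marshall--Olkin copulas $\min(u^{1-\alpha}v,uv^{1-\alpha'})$, $0<\alpha,\alpha'<1$, which have a singular component and discontinuous partial derivatives.

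The next example shows that the term containing $J$ in \eqref{G} cannot be dropped. Fix $1<s<3/2$ and a small $\theta>0$, and consider the positive continuous copula density
$$1+\theta(1-2v)\sum_{j\ge1}2^{-j(s-1)}\cos(2^j\pi u).$$
Apart from a Schwartz function, $\mathcal F(rC)$ is a sum of translates of one Schwartz function to the points $(\pm2^j\pi,0)$, with amplitudes of order $2^{-js}$. Hence $\Omega(\ell)\asymp\ell^s$, and $G_n^*\gtrsim n^{-s}$ by \eqref{floor}.

Take $a_n=\log n/n$, and let $h_1$ minimize over $[a_n,b_n]$ the classical balance of squared bias and variance,
$$\|A_hC\|^2-\gamma\kappa(C)h/n.$$
The minimum is negative, so $h_1\lesssim n^{-1/(2s-1)}=o(t)$ by Proposition \ref{p5}(i). Then \eqref{G} gives $G_n(h_1)=o(n^{-s})$. Thus the classical balance yields a vanishing fraction of the available gain, even when it is computed from the true copula. The rule \eqref{crit} yields all of it.

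\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We start with two lemmas. For a scale $\ell$, let $\bar C$ be the convolution of $C$ with $\ell^{-2}k(u/\ell)k(v/\ell)$, and put
$$\Theta_\ba=C(\cdot+\ba)-\bar C-\ba\cdot\nabla\bar C.$$

\begin{lemma}\label{l1}
{\rm(a)} $|\Theta_\ba|\lesssim\ell+|\ba|$ and $\|\Theta_\ba\|\lesssim(1+|\ba|/\ell)^2\Omega(\ell)$.

{\rm(b)} Let $Tg(\bu)=\int g(\bu+\ell\bs)\,\nu_\bu(d\bs)$, where $|\nu_\bu|\le\nu$ for a fixed measure $\nu$. Suppose that $T1=0$ and that $T$ maps the coordinate functions to $O(\ell^2)$. Then
$$|TC|\le\int|\Theta_{\ell\bs}|\,\nu(d\bs)+O(\ell^2).$$
In particular, $\|C-PC\|\lesssim\Omega(\ell)$ for smoothers of scale at most $\ell$, and $\ell\|\nabla S_\ell C-\nabla\bar C\|\lesssim\Omega(\ell)$.
\end{lemma}

\begin{proof}
Because $C$ is bounded and Lipschitz, the function $[r(\cdot+\ba)-r]C(\cdot+\ba)-C\,\ba\cdot\nabla r$ has $L^2$ norm $O(|\ba|^2)$. So, for a signed measure $\mu$ that annihilates affine functions,
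\begin{equation}\label{comm}
\|r(\mu*C)-\mu*(rC)\|_2\lesssim\int|\ba|^2\,|\mu|(d\ba).
\end{equation}
The function $\Theta_\ba$ is the convolution of $C$ with such a measure. Its Fourier multiplier is $O((1+|\ba|/\ell)^2\min(1,\ell|\omega|)^2)$. This proves the norm bound in (a), and the pointwise bound is immediate. For (b), insert $C(\bu+\ell\bs)=\bar C(\bu)+\ell\bs\cdot\nabla\bar C(\bu)+\Theta_{\ell\bs}(\bu)$.
\end{proof}

Write pairs as $(u_1,u_2)=(u+d,u)$. Call $b(u,d)$ a \emph{bump of scale $\ell$} if it is smooth on each of $\{d\ge0\}$ and $\{d<0\}$ and, for $u_1,u_2\in[0,1]$ and all $i,j,N$,
$$|\partial_u^i\partial_d^jb|\lesssim\ell^{1-j}(1+|d|/\ell)^{-N}.$$
For $d\ne0$ put $\mathcal Lb=\operatorname{sgn}(d)\,\partial_db+\frac12|d|\,\partial_d^2b=\frac12\partial_d^2(|d|\,b)$.

\begin{lemma}\label{l2}
Let $b,b'$ be bumps of scales $1/n\le\ell\le\ell'\le1$, and put
$$\mathcal H(D)=\iint b(u_2,u_1-u_2)\,b'(v_2,v_1-v_2)\,dD(\bu_1)\,dD(\bu_2).$$
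Then, with $d=U_1-U_2$ and $d'=V_1-V_2$,
$$\E\mathcal H(C_n)-\mathcal H(C)=t^2\,\E\big[b(U_1,0)b'(V_1,0)+\mathcal Lb(U_2,d)\,b'(V_2,d')\big]+O(t^2\ell^2+t^3\sqrt\ell).$$
The expectation on the right is $O(\ell\ell')$.
\end{lemma}

\begin{proof}
The variable $d$ has a bounded density, so
\begin{equation}\label{dens}
\E(1+|d|/\ell)^{-2}\lesssim\ell.
\end{equation}
This gives the last assertion, and also $\mathcal H(C)=O(\ell^2)$. The diagonal terms of $\mathcal H(C_n)$ contribute $t^2\E[b(U_1,0)b'(V_1,0)]+O(t^3\ell)$. The other terms contribute
$$(1-t^2)\,\E\big[b(U_2+e,d+\delta)\,b'(V_2+e',d'+\delta')\big],$$
where $e=\hat U_2-U_2$, $\delta=\hat U_1-\hat U_2-d$, and $e',\delta'$ are defined likewise.

Condition on $\bU_1,\bU_2$. Then $(n+1)(d+\delta)$ is distributed as $\operatorname{sgn}(d)(1+\mathrm{Bin}(n-2,|d|))$. Writing $\E'$ for the conditional expectation, we get
$$\E'\delta=t^2\operatorname{sgn}(d)+O(t^2|d|+t^4),\qquad\E'\delta^2=t^2|d|+O(t^2d^2+t^4),\qquad\E'e=O(t^2),$$
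and the same for the primed variables. The covariance of two indicators is bounded in modulus by either mean. Hence $\E'\delta e$, $\E'\delta e'$ and $\E'\delta\delta'$ are $O(t^2|d|+t^4)$. By Bernstein's inequality, every conditional moment of
$$\Lambda=1+\frac{|e|+|e'|}t+\frac{|\delta|}{t\sqrt{|d|+t^2}}+\frac{|\delta'|}{t\sqrt{|d'|+t^2}}$$
is uniformly bounded.

Ranking preserves the signs of $d$ and $d'$, so Taylor's formula applies to $bb'$. The terms of orders one and two have conditional mean
$$t^2(\mathcal Lb)\,b'+O\big((t^2\ell+t^4/\ell)(1+|d|/\ell)^{-2}\big).$$
For the remainder, let $d_*$ lie between $d$ and $d+\delta$. Since $\ell\ge t^2$,
$$1+|d|/\ell\lesssim\Lambda^2(1+|d_*|/\ell),\qquad|\delta|\le\Lambda t\sqrt\ell\,(1+|d|/\ell)^{1/2},$$
and the same holds with primes. A third-order term with $j$ derivatives in $d$ and $j'$ in $d'$ is therefore bounded, for some fixed $c$, by a constant times
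$$\Lambda^ct^3\ell^{1-j/2}(\ell')^{1-j'/2}(1+|d|/\ell)^{-2}\le\Lambda^ct^3\ell^{-1/2}(1+|d|/\ell)^{-2}.$$
Conclude by \eqref{dens} and $t^4\le t^3\sqrt\ell$.
\end{proof}

\begin{proof}(\textbf{Proposition \ref{p1}})
Since $\beta$ is symmetric and $\beta(I,I)=0$, we may assume that $P$ has the larger scale $\ell_*\ge1/n$. Let $\pi_1$ be the first factor of $P$ applied to $1_{[u_1,\infty)}$, and let $\pi_2$ be the first factor of $Q$ applied to $1_{[u_2,\infty)}$. Put
$$a=\int w\pi_1\pi_2,\qquad a_0=\int_{u_1\vee u_2}^\infty w,\qquad
b=\begin{cases}\int w\,\pi_1(1-\pi_2),&d\ge0,\\[2pt] \int w\,(1-\pi_1)\pi_2,&d<0.\end{cases}$$
Define $a',b'$ in the same way from the second factors. For a distribution function $D$, the quantity $\|D\|^2-\langle PD,QD\rangle$ is the integral of $a_0\otimes a_0-a\otimes a'$ against $dD\,dD$.

In the integral defining $b$, take $u+\ell_*s$ as the variable. Then $\pi_1=\int_{d/\ell_*-s}^\infty p(u+\ell_*s,\cdot)$, while $\pi_2$ does not depend on $d$ and is smooth in $u$. The integrand decays rapidly in $|s|+|d|/\ell_*$. Thus $b$ is a bump of scale $\ell_*$. Moreover, for all real $d$,
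\begin{equation}\label{bw}
|\partial_d^jb|\lesssim(w(u)+\ell_*)\,\ell_*^{1-j}(1+|d|/\ell_*)^{-N}.
\end{equation}
The function $a_0$ is a bump of scale $1$. The difference $a_0-a-b$ equals $\int w(1_{[u_1,\infty)}-\pi_1)$ for $d\ge0$, and $\int w(1_{[u_2,\infty)}-\pi_2)$ for $d<0$. The first of these integrals is $-\ell_*w(u_1)\int sp(u_1,s)\,ds+O(\ell_*^2)$, also after differentiation, and the second is similar. So $a_0-a-b$ is $\ell_*^2$ times a bump of scale $1$.

Now expand $a\otimes a'$ and apply Lemma \ref{l2} to each product. Up to $O(t^2\ell^2+t^3\sqrt\ell)$, only $b\otimes a_0$ and $a_0\otimes b'$ contribute to $\beta(P,Q)$. Each contributes $O(t^2\ell)$, which proves the first assertion.

For the second assertion, it suffices by symmetry to treat $b\otimes a_0$. Since $C_u(u,v)=\mathbb P(V_1\le v\mid U_1=u)$, its main term is $t^2$ times
\begin{equation}\label{mainterm}
\iint w(v)\,C_u(u,v)\Big[b(u,0)+\int\mathcal Lb(u,y)\,C_u(u+y,v)\,dy\Big]du\,dv.
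\end{equation}
Let $\xi,\xi'$ be independent points from the two kernels at $u$, and let $m=m_{PQ}$. Freezing the coefficients at $u$ gives
$$b(u,0\pm)=w(u)\,\E(\xi-\xi')_\pm+O(\ell^2)=\tfrac12w(u)m(u)+O(\ell^2).$$
Also $\int\mathcal Lb(u,y)\,dy=-\frac12[b(u,0+)+b(u,0-)]$. Hence the bracket in \eqref{mainterm} equals
$$\tfrac12w(u)m(u)(1-\bar C_u(\bu))+\int\mathcal Lb(u,y)\,\partial_y\Theta_{(y,0)}(\bu)\,dy+O(\ell^2).$$
By \eqref{bw}, the derivative in $y$ of $\mathcal Lb$ is a measure dominated by a constant times
$$(w(u)+\ell)\big[\delta_0+\ell_*^{-1}(1+|y|/\ell_*)^{-5}\,dy\big].$$
Integration by parts and Lemma \ref{l1}(a) show that the integral containing $\Theta$ contributes $O(\Omega(\ell))$ to \eqref{mainterm}.

We are left with $\frac12\iint Wm\,C_u(1-\bar C_u)$. Since $|\partial_u[Wm(1-\bar C_u)]|\lesssim r$, another integration by parts replaces $C_u$ by $\bar C_u$ at cost $O(\|C-\bar C\|)=O(\Omega(\ell))$. Finally $m=O(\ell)$, so Lemma \ref{l1}(b) replaces $\bar C$ by $S_\ell C$ at the same cost.
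\end{proof}

\begin{proof}(\textbf{Proposition \ref{p2}})
Let $Y=\langle T_1C_n,T_2C_n\rangle$. Let $C^{(i)}$ be the empirical copula of the sample without observation $i$, with ranks recomputed, and let $Y^{(i)}=\langle T_1C^{(i)},T_2C^{(i)}\rangle$. The Efron--Stein inequality \cite{ES} gives $\operatorname{Var}Y\le\sum_i\E(Y-Y^{(i)})^2$. Put
$$\tau(\bu)=\frac1n\big((n+1)u-1\{u>\hat U_i\},\ (n+1)v-1\{v>\hat V_i\}\big).$$
Off the two coordinate lines through $\hat\bU_i$,
$$nC_n(\bu)=(n-1)\,C^{(i)}(\tau\bu)+1\{\hat\bU_i\le\bu\}.$$
On each of the four quadrants determined by these lines, the indicator is constant, and $\tau$ is affine and within $O(1/n)$ of the identity.

Let $T$ be $T_1$ or $T_2$. An empirical copula changes by $O(|\ba|+1/n)$ when its argument moves by $\ba$. Hence $|TC_n|+|TC^{(i)}|\lesssim\ell$. In computing $TC_n(\bu)$, use everywhere the affine map and the constant that belong to the quadrant of $\bu$. This costs $O(\varrho_i(\bu)/n)$, where
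$$\varrho_i(\bu)=(1+|u-\hat U_i|/\ell)^{-2}+(1+|v-\hat V_i|/\ell)^{-2}$$
bounds, up to a constant, the kernel mass in the other quadrants. The affine image of the kernel of a smoother at $\bu$ has the same total mass as its kernel at $\tau\bu$. In the rescaled variable $\bs$, the two differ by $O(n^{-1}(1+|\bs|)^{-4})$. It follows that
$$|TC_n(\bu)-(TC^{(i)})(\tau\bu)|\lesssim(\ell+\varrho_i(\bu))/n.$$

Let $\mathcal X_i$ be the union of the strips $0<u-\hat U_i\le1/(n+1)$ and $0<v-\hat V_i\le1/(n+1)$. The map $\tau$ is a bijection from $[0,1]^2\setminus\mathcal X_i$ onto $[0,1]^2$, with Jacobian $(1+1/n)^2$. Also $|W\circ\tau-W|\lesssim(r+1/n)/n$. Change variables in $Y^{(i)}$, and put $Z=r(|T_1C_n|+|T_2C_n|)+1/n$ on $[0,1]^2$. We obtain
$$|Y-Y^{(i)}|\lesssim\frac\ell n\int Z+\frac1n\int\varrho_iZ+\ell\int_{\mathcal X_i}Z.$$
We have $\int\varrho_i\lesssim\ell$ and $|\mathcal X_i|\le2/n$. Since the ranks are distinct, $\sum_i\varrho_i\lesssim n\ell$ and $\sum_i1_{\mathcal X_i}\le2$. The Cauchy--Schwarz inequality now gives
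$$\sum_i(Y-Y^{(i)})^2\lesssim t^2\ell^2\int Z^2.$$
By Proposition \ref{p1} and Lemma \ref{l1}, $\E\|TC_n\|^2=\|TC\|^2+O(t^2\ell)\lesssim\eps(\ell)^2$. Since $1/n\le\eps(\ell)$, the result follows.
\end{proof}

\begin{proof}(\textbf{Proposition \ref{p3}})
The derivative of $\Phi_\rho$ in $\rho$ is the bivariate normal density \cite{Pl}, which is at most $(1-\rho^2)^{-1/2}e^{-|\ba|^2/4}$ at $\ba$. Hence, for $\rho,\rho'\in[-1,1]$,
\begin{equation}\label{pl}
|\Phi_\rho(\ba)-\Phi_{\rho'}(\ba)|\lesssim|\rho-\rho'|^{1/2}e^{-|\ba|^2/4}.
\end{equation}
Put $N(\bu)=\int e^{-|\bu-\bu'|^2/(2t^2)}\,dC(\bu')$. The margins are uniform, so $N\lesssim t$. Also $\|N\|_1\lesssim t^2$, and therefore $\|N\|_2\lesssim t^{3/2}$. We have
\begin{equation}\label{JC}
JC(\bu)=\int\Phi_{\rho(\bu)}\Big(\frac{u-u'}{t\sigma(u)},\frac{v-v'}{t\sigma(v)}\Big)dC(\bu'),
\end{equation}
so $|JC-J_0C|\lesssim N$. With Lemma \ref{l1}, this proves the first two assertions.

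Next we compare $\E C_n(\bu)=\mathbb P(\hat\bU_1\le\bu)$ with \eqref{JC} on $\cI^2$. We use the following theorem of Zaitsev \cite{Za}. Let $S$ be a sum of independent centred vectors in $\mathbb R^2$ of norm at most $2$, and let $Z$ be centred Gaussian with the same covariance. Then, with an absolute constant $c$, for every Borel set $E$ with $x$-neighbourhood $E^x$,
$$\mathbb P(S\in E)\le\mathbb P(Z\in E^x)+ce^{-x/c},$$
and the same holds with $S$ and $Z$ exchanged.

Given $\bU_1=\bu'$, apply this to the centred vectors $(1\{U_j\le u'\},1\{V_j\le v'\})-\bu'$, $j\ge2$. Up to $O(n^{-2})$, the probability $\mathbb P(\hat\bU_1\le\bu\mid\bU_1=\bu')$ lies between the two values
$$\Phi_{\rho(\bu')}\Big(\frac{u-u'\pm c't^2\log n}{t'\sigma(u')},\frac{v-v'\pm c't^2\log n}{t'\sigma(v')}\Big),\qquad t'=\frac{\sqrt{n-1}}{n+1}.$$
If $|u-u'|>t\log n$, the first argument here and the first argument in \eqref{JC} have the same sign and exceed $\log n$ in modulus. Exchanging them then costs $O(n^{-2})$. On the remaining set, which has probability $\tO(t)$, they differ by $\tO(t)$. The second arguments behave in the same way. Finally, $|\rho(\bu')-\rho(\bu)|\lesssim|\bu'-\bu|$ for $\bu\in\cI^2$. By \eqref{pl}, we get $|\E C_n-JC|\lesssim\tO(t^2)+\sqrt t\,N$. Thus
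\begin{equation}\label{mean}
\|\E C_n-JC\|=\tO(t^2),\qquad\int_{\cI^2}|\E C_n-J_0C|=\tO(t^2).
\end{equation}

Let $A_h^*$ be the adjoint of $A_h$ for Lebesgue measure, and put $\chi=A_h^*(WC)-WA_hC$. This function is supported in $\cI^2$, and
$$\E\langle A_hC_n,C\rangle=\langle A_hC,\E C_n\rangle+\int(\E C_n-C)\chi.$$
By \eqref{mean}, the first term is $\langle A_hC,JC\rangle+\tO(t^2\Omega(h))$. For the second, use the coordinates from the proof of Theorem \ref{t2}, with $\varpi=\tilde r^2$:
\begin{align*}
\phi'(x)\phi'(y)\,\chi&=-\int k(\bs)[\varpi(\bz+h\bs)-\varpi(\bz)]f(\bz+h\bs)\,d\bs\\
&=-\sum_j\partial_j\varpi(\bz)\,h\int s_jk(\bs)f(\bz+h\bs)\,d\bs+O(h^2).
\end{align*}
The remainder is $O(h^2)$ in Lipschitz norm. Each factor $h\int s_jk(\bs)f(\bz+h\bs)\,d\bs$ is $O(h^2)$. Its derivatives are integrals of $f(\bz+h\bs)$ against the kernels $-\partial_l(s_jk)$, which are even and have mass zero, so Lemma \ref{l1}(b) applies to them. As $|\nabla\varpi|\lesssim r$, we conclude that
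$$\|\chi\|_\infty\lesssim h^2,\qquad\|\nabla\chi\|_1\lesssim\Omega(h).$$

By \eqref{mean}, it remains to bound $\int(J_0C-C)\chi$. Let $J_1,J_2$ be the two factors of $J_0$. For a $1$-Lipschitz function $g$ of $u$,
$$\int\chi\,(J_1g-g)\,du=\frac12\E\int_0^{t|\zeta|}\!\!\int\chi\sigma\,[g'(u+s\sigma)-g'(u-s\sigma)]\,du\,ds.$$
For small $s$, $g'(u\pm s\sigma)=\frac d{du}g(u\pm s\sigma)+O(s)$. Integration by parts then bounds the inner integral by $O(s)\int(|\chi|+|\partial_u\chi|)\,du$, and this bound is trivial for other $s$. Since $J_0-I=(J_1-I)J_2+(J_2-I)$, we obtain $\int(J_0C-C)\chi=O(t^2\Omega(h))$.
\end{proof}

\begin{proof}(\textbf{Proposition \ref{p4}})
Let $H_n$ be the empirical distribution function of the $\bU_i$, and let $\alpha_n=(H_n-C)/t$. Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity between grid points. Outside an event of probability $O(n^{-10})$,
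$$|\alpha_n(\bu+\ba)-\alpha_n(\bu)|\lesssim\sqrt{|\ba|+t}\,\log n\quad\text{for all }\bu,\ba.$$
The quantities in the proposition are bounded, so the exceptional event can be ignored.

Let $q(\bu)=(U_{(\lfloor(n+1)u\rfloor)},V_{(\lfloor(n+1)v\rfloor)})$. Then $C_n=H_n\circ q$, $q(\hat\bU_i)=\bU_i$, and
$$q(\bu)=\bu-t\big(\alpha_n(q_1(u),1),\alpha_n(1,q_2(v))\big)+O(t^2).$$
Hence $q(\bu)-\bu$ and $\hat\rho-\rho$ are $\tO(t)$ on $\cI^2$. Moreover, for $l\ge t$ and $|\ba|=\tO(l)$, with $\bu,\bu+\ba\in\cI^2$,
\begin{equation}\label{osc}
\begin{aligned}
q(\bu+\ba)-q(\bu)&=\ba+\tO(t\sqrt l),\\
C_n(\bu+\ba)-C_n(\bu)&=C(q(\bu)+\ba)-C(q(\bu))+\tO(t\sqrt l).
\end{aligned}
\end{equation}

For the first quantity, take $l=h+t$. The operator $l\partial_uS_l$ has a kernel of mass zero that is Lipschitz in $\bu$. By \eqref{osc},
$$\partial_u\hat C_l(\bu)=(\partial_uS_lC)(q(\bu))+\tO(t/\sqrt l).$$
Put $g=m_h(u)W\,\partial_uS_lC\,(1-\partial_uS_lC)$, so that $|g|\lesssim l$ and $|\nabla g|\lesssim1$. The first half of $\cV(\hat C_l,m_h)$ is then $\int g\circ q+\tO(t\sqrt l)$. Mollify each component of $q$ at scale $l$. By \eqref{osc}, the resulting map is within $\tO(t\sqrt l)$ of $q$, and its components have derivatives $1+\tO(t/\sqrt l)$. A change of variables gives $\int g\circ q=\int g+\tO(t\sqrt l)$. The other half is symmetric. So the first quantity is $\tO(t^3\sqrt\ell)$.

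For the second quantity, put
$$\Psi(\bu,\ba)=W(\bu)\,(\Phi_{\rho(\bu)}-\Phi_0)\big(a_1/\sigma(u),a_2/\sigma(v)\big),$$
and define $\hat\Psi$ with $\hat\rho$ in place of $\rho$. Both are $O(e^{-|\ba|^2})$ by \eqref{pl}. We have
$$\langle A_hC_n,\tilde C_n-J_0C_n\rangle=\frac{t^2}n\sum_i\int A_hC_n(\hat\bU_i+t\ba)\,\hat\Psi(\hat\bU_i+t\ba,\ba)\,d\ba.$$
The range $|\ba|>\log n$ is negligible. On the rest, \eqref{osc} and \eqref{pl} give, wherever either integrand is nonzero,
\begin{align*}
A_hC_n(\hat\bU_i+t\ba)&=A_hC(\bU_i+t\ba)+\tO(t\sqrt\ell),\\
\hat\Psi(\hat\bU_i+t\ba,\ba)&=\Psi(\bU_i+t\ba,\ba)+\tO(\sqrt t).
\end{align*}
Since $|A_hC|\lesssim\ell$, the inner product equals $t^2n^{-1}\sum_ig_h(\bU_i)+\tO(t^3\sqrt\ell+t^{5/2}\ell)$, where
$$g_h(\bu)=\int A_hC(\bu+t\ba)\,\Psi(\bu+t\ba,\ba)\,d\ba.$$
Now $t^2\E g_h(\bU_1)=\langle A_hC,JC-J_0C\rangle$. Also $g_0=0$ and $|\partial_hg_h|\lesssim1$. Integrating in $h$ shows that the centred average of the $g_h(\bU_i)$ has expected supremum $O(t\ell)$ over $h\le\ell$. All these errors are $O(t^2\ell^{3/2})$, because $\ell\ge t^{9/10}$.
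\end{proof}

\begin{proof}(\textbf{Proposition \ref{p5}})
We freeze the coefficients on small pieces. Using a smooth quadratic partition of unity, write $r^2=\sum_ir_i^2$, where each $r_i$ is smooth and supported within distance $\delta$ of a point $\bu_i\in\operatorname{supp}W$. Put $g_i=r_iC$ and
$$\Omega_*(\ell)^2=\sum_i\int|\mathcal Fg_i|^2\min(1,\ell|\omega|)^4\,d\omega.$$
The multiplier of $C\mapsto C-\bar C$ is comparable to $\min(1,\ell|\omega|)^2$, and $\sum_i\|r_i(C-\bar C)\|_2^2=\|C-\bar C\|^2$. So \eqref{comm}, applied to $r$ and to each $r_i$, gives
\begin{equation}\label{loc}
\Omega_*(\ell)\ge c\,\Omega(\ell)-O_\delta(\ell^2),
\end{equation}
with $c>0$ independent of $\delta$.

Let $\hat k$ be the characteristic function of $\eta$. Let $A^i$ be the convolution operator with multiplier $\alpha_i(h\omega)$, where
$$\alpha_i(\omega)=1-\hat k(\dot\phi(u_i)\omega_1)\,\hat k(\dot\phi(v_i)\omega_2)\asymp\min(1,|\omega|)^2.$$
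On the support of $r_i$, the rescaled kernels of $A_h$ and $A^i$ differ by $O(\delta+h)$. Lemma \ref{l1} and \eqref{comm} yield
\begin{equation}\label{freeze}
\Big(\sum_i\|r_iA_hC-A^ig_i\|_2^2\Big)^{1/2}\lesssim(\delta+h)\,\Omega(h)+O_\delta(h^2).
\end{equation}
With $\delta$ small and fixed, \eqref{loc} and \eqref{freeze} prove (i).

For (ii), take $h=\lambda t$ with $\lambda\le1$. In $J$, replace $\rho$ by $(1-\theta)\rho$, where $0<\theta<1$. By \eqref{pl}, this changes $JC$ by $O(\sqrt\theta\,t^{3/2})$ in norm. The Gaussian kernel is now uniformly nondegenerate, and it is Lipschitz in $\bu$. It can therefore be frozen at $\bu_i$ as in \eqref{freeze}, with error $O_\theta(\delta)\Omega(t)+O_{\theta,\delta}(t^2)$. Let $\psi_i(t\omega)$ be its frozen multiplier. Then
\begin{multline}\label{sym}
2\langle A_hC,C-JC\rangle-\|A_hC\|^2\\
=\sum_i\int|\mathcal Fg_i|^2s_i(t\omega)\,d\omega+\big(O(\sqrt\theta)+O_\theta(\delta)+o(1)\big)\eps(t)^2,
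\end{multline}
where $s_i(\omega)=\alpha_i(\lambda\omega)\,[2-2\psi_i(\omega)-\alpha_i(\lambda\omega)]$.

We claim that for small $\lambda$, with positive constants independent of $\lambda,\theta,\delta$,
\begin{equation}\label{symb}
s_i(\omega)\ge c\lambda^2\min(1,|\omega|)^4-c'\lambda^2\omega_1^2\min(1,\omega_2^2).
\end{equation}
Whatever the correlation,
$$\psi_i(\omega)\le\exp\big(-\tfrac12(\sigma(u_i)|\omega_1|-\sigma(v_i)|\omega_2|)^2\big).$$
So $\psi_i(\omega)\le e^{-c|\omega|^2}$ in fixed narrow cones around the two axes. We also have $\alpha_i(\lambda\omega)\lesssim\lambda^2|\omega|^2$, and $\alpha_i\le2-c$ because $\inf\hat k>-1$. The first bound handles bounded $\omega$ and the second handles large $\omega$: in the cones, the bracket in $s_i$ is $\gtrsim\min(1,|\omega|)^2$. This gives \eqref{symb} there. Outside the cones, $|\omega_1|\asymp|\omega_2|$ and
$$s_i(\omega)\ge-\alpha_i(\lambda\omega)^2\ge-O\big(\lambda^2|\omega|^2\min(1,|\omega|^2)\big),$$
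which gives \eqref{symb} for large enough $c'$.

To control the negative term in \eqref{symb}, let $\Delta_s$ denote the increment of step $s$ in $v$. The function $C_u(u,\cdot)$ is a distribution function, so $0\le\Delta_sC_u\le1$ and $\int\Delta_sC_u\,dv\le s$. Hence $\|\Delta_sC_u\|^2\lesssim s$. Also $\Delta_s\partial_ug_i=r_i\Delta_sC_u+O_\delta(s)$. By Plancherel's theorem,
$$\sum_i\int|\mathcal Fg_i|^2\,t^2\omega_1^2\min(1,t^2\omega_2^2)\,d\omega\lesssim t^2\sum_i\int_0^1\|\Delta_{ts}\partial_ug_i\|_2^2\,ds\lesssim t^3+O_\delta(t^4).$$
Combining this with \eqref{G}, \eqref{loc}, \eqref{sym} and \eqref{symb}, we find
$$G_n(\lambda t)\ge\big(\gamma\kappa(C)\lambda-c'\lambda^2\big)t^3+c\lambda^2\Omega(t)^2-\big(O(\sqrt\theta)+O_\theta(\delta)+o(1)\big)\eps(t)^2.$$
Choose $\lambda$, then $\theta$, then $\delta$ small enough. This proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} N. Altman and C. L\'eger (1995). Bandwidth selection for kernel distribution function estimation. \emph{J. Statist. Plann. Inference} 46, 195--214.
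\bibitem{BHP} A. Bowman, P. Hall and T. Prvan (1998). Bandwidth selection for the smoothing of distribution functions. \emph{Biometrika} 85, 799--808.
\bibitem{CH} S. X. Chen and T.-M. Huang (2007). Nonparametric estimation of copula functions for dependence modelling. \emph{Canad. J. Statist.} 35, 265--282.
\bibitem{CGHH} M. Coblenz, O. Grothe, K. Herrmann and M. Hofert (2021). Smooth bootstrapping of copula functionals. arXiv:2110.03397.
\bibitem{ES} B. Efron and C. Stein (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\bibitem{JSV} P. Janssen, J. Swanepoel and N. Veraverbeke (2012). Large sample behavior of the Bernstein copula estimator. \emph{J. Statist. Plann. Inference} 142, 1189--1197.
\bibitem{KY} I. Kojadinovic and B. Yi (2021). A class of smooth, possibly data-adaptive nonparametric copula estimators containing the empirical beta copula. arXiv:2106.10726.
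\bibitem{OGV} M. Omelka, I. Gijbels and N. Veraverbeke (2009). Improved kernel estimation of copulas: weak convergence and goodness-of-fit testing. \emph{Ann. Statist.} 37, 3023--3058.
\bibitem{Pl} R. L. Plackett (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\bibitem{Sa} P. Sarda (1993). Smoothing parameter selection for smooth distribution functions. \emph{J. Statist. Plann. Inference} 35, 65--75.
\bibitem{SBL} C. T. Seck, D. Ba and G. S. Lo (2016). Uniform in bandwidth consistency for the transformation kernel estimator of copulas. arXiv:1612.09004.
\bibitem{SST} J. Segers, M. Sibuya and H. Tsukahara (2017). The empirical beta copula. \emph{J. Multivariate Anal.} 155, 35--51.
\bibitem{St} C. J. Stone (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1285--1297.
\bibitem{Za} A. Yu. Zaitsev (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.
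\end{thebibliography}

\end{document}
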